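\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\tA}{\mathcal A}
\newcommand{\tG}{\mathcal G}
\newcommand{\tN}{\mathcal N}
\newcommand{\tT}{\mathcal T}
\newcommand{\tX}{\mathcal X}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Psgn}{\mathscr P_{\textup{sgn}}}
\newcommand{\MAE}{\textup{MAE}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

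\title{Order First, Values Second: Nearly Instance-Optimal\\ Tensor Completion via Sign Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of sign representable tensors, whose level sets all have sign-rank at most $r$. With $n$ noisy entries and largest dimension $d$, existing bounds on the mean absolute error are never smaller than $t^{1/2}$, where $t=dr/n$. We show that this barrier can be crossed, and we identify the rate that replaces it. The error is governed by two explicit functionals of the distribution of the signal values. One is the cost of ordering the entries, and the other is the cost of estimating the values once the order is known. A single estimator attains their sum, with no smoothness assumption and no knowledge of $r$ or of the sampling distribution. Under uniform sampling, we prove a lower bound for each value distribution separately, and it matches up to a factor of order $\log\log(1/t)$. For signals with a fixed number of separated values, the rate improves from $t^{1/2}$ to $t\log(1/t)+n^{-1/2}$, which is sharp up to constants.
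\end{abstract}

\section{Introduction}

Many multiway signals have high rank but simple level sets. A quantized or monotonically distorted low-rank tensor is a typical case. To describe such signals, \citet{LW21} considered the model
\[
\mathcal Y=\Theta+\mathcal E
\]
in which, at every level $\pi$, the tensor $\sgn(\Theta-\pi)$ is the sign pattern of a tensor of rank at most $r$. They estimated these patterns on a grid of $2H+1$ levels and averaged the results. Let $d$ be the largest dimension, let the number of observed entries be of order $n$, and put $t=dr/n$. Under a smoothness condition with index $\alpha$, their main result (Theorem 3 in the arXiv version) bounds the mean absolute error by
\begin{equation}\label{eq:old}
t^{\alpha/(\alpha+2)}+H^{-1}+Ht,
\end{equation}
which is of order $t^{\alpha/(\alpha+2)}+t^{1/2}$ for the best $H$. This paper answers two questions raised by that bound.
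\begin{itemize}[leftmargin=*]
\item Q1 [Fast rates]. Can the signal be estimated with an error much smaller than $t^{1/2}$?
\item Q2 [Instance optimality]. What is the best error for a given distribution of signal values, and does one estimator attain it for all distributions at once?
\end{itemize}

\subsection{Inadequacies of existing bounds}

The term $t^{1/2}$ persists in later work. The bound of \citet{LLZW21} for matrices has the same three terms as~\eqref{eq:old}, up to logarithms. \citet{LW23} obtain a square-root rate, in root mean square error, for analytic latent variable tensors, and they note that minimax optimality is unknown for the sign series method. The strongest applicable result that we know is the general oracle inequality of \citet[Theorem 1]{BM25}. A sign representable tensor with $k$ values is extremal in their sense, with degree $O(kdr)$. Their theorem therefore bounds the error on the observed entries by a multiple of
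\begin{equation}\label{eq:BM}
\inf_{k\ge1}\big\{q_k+\sqrt{kt}\big\},
\end{equation}
where $q_k$ is the mean error of the best rounding of the signal to $k$ values. This needs no smoothness and is always $O(t^{1/3})$. It is also always at least $t^{1/2}$.

A simple example shows what these bounds miss. Suppose that $\Theta$ takes two unknown, well separated values. Deciding which entry takes which value is a classification problem with $dr$ parameters and a large margin, so it should cost about $t$. The two values themselves should cost $n^{-1/2}$. Both costs are far below $t^{1/2}$. The bounds above lose because they pay for $dr$ free parameters at levels close to the two values, where the data contain only noise.

\subsection{Our contributions}

We associate two functionals, $\Psi(\mu)$ and $\Gamma_{1/n}(\mu)$, with the distribution $\mu$ of the signal values. Our main result, Theorem~\ref{thm:main}, gives an estimator with
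\[
\E\,\MAE(\hat\Theta,\Theta)\lesssim\Psi(\mu)+\Gamma_{1/n}(\mu)
\]
for every sign representable tensor and every sampling distribution. Up to constants, this bound never exceeds~\eqref{eq:old} or~\eqref{eq:BM}, and it can be smaller by a power of $d$. Table~\ref{tab:rates} lists some cases.

Our second result is a lower bound for every $\mu$ supported in $[-1/2,1/2]$, under uniform sampling and for $r\ge4$. A statistician who is told the multiset of entries still incurs the error $\Psi(\mu)$, up to a factor of order $\log\log(1/t)$. A statistician who is told the order of the entries still incurs $\Gamma_{1/n}(\mu)$. Our estimator is told neither and does essentially as well as the less accurate of the two.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Signal & Earlier bound & This paper & Sharp up to\\\hline
$O(1)$ separated values & $t^{1/2}$ & $t\Lambda+n^{-1/2}$ & constants\\
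$k\le t^{-1/3}$ evenly spread values & $(kt)^{1/2}$ & $k^2t\log\big(e+\frac1{k^3t}\big)+(k/n)^{1/2}$ & constants\\
$\tanh(c\tZ)$, $\tZ$ of low rank & at least $t^{1/2}$ & $(t\Lambda/c^2)^{1/3}+t\Lambda+n^{-1/2}$ & ---\\
arbitrary $\mu$ & \eqref{eq:BM} & $\Psi(\mu)+\Gamma_{1/n}(\mu)$ & $\log\Lambda$
\end{tabular}
\caption{Mean absolute error, with $\Lambda=\log(e+8/t)$. Section~\ref{sec:error} gives the precise conditions.}\label{tab:rates}
\end{table}

We build on several known ideas. Regression by a series of weighted classifications is from \citet{WSL08} and \citet{LW21}. Choosing the simplest fit whose residuals pass a multiscale test is from \citet{DK01}. Isotonic calibration of a score is from \citet{ZE02}. Our functional $\Gamma$ is in the spirit of the local risk bounds for monotone estimation of \citet{Birge89} and \citet{CGS15}, and the logarithm inside $\Psi$ is related to the one in margin bounds for classification \citep{MN06,GK06}. The new ingredients are a residual test localized to value bands, a bound for sign estimation that needs a margin on only one side of the level, and the lower bound over rearrangements.

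\subsection{Notation}

Let $\tX=[d_1]\times\cdots\times[d_K]$ with $K\ge2$, and put $N=|\tX|$ and $d=\max_kd_k$. We treat tensors as functions on $\tX$, and rank means CP rank. Set $\sgn(y)=1$ for $y\ge0$ and $\sgn(y)=-1$ otherwise. A \emph{band} of a tensor $\tG$ is a set $\{\omega:\tG(\omega)\in I\}$, where $I$ is an interval. The symbols $\lesssim,\gtrsim,\asymp$ and the constant $C$ involve factors that depend only on $K$, unless we say otherwise. Let $\D=\{2,1,\frac12,\frac14,\dots\}$. All sums over scales $s$ run over $\D$.

\section{Model and proposal overview}

We observe $2n$ independent copies $(\omega_i,Y_i)$ of a pair $(\omega,Y)$ with
\begin{equation}\label{eq:model}
\omega\sim\Pi,\qquad Y=\Theta(\omega)+\varepsilon,\qquad \E[e^{\lambda\varepsilon}\mid\omega]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.
\end{equation}
The distribution $\Pi$ on $\tX$ is arbitrary and unknown, and the law of the noise may depend on $\omega$. By Hoeffding's lemma, the model covers the responses $Y\in[-1,1]$ of \citet{LW21}. We write $P$ for probability and expectation over one draw, and $P_n$ for the empirical measure of the first $n$ observations. The loss is $\MAE(\hat\Theta,\Theta)=P|\hat\Theta-\Theta|$.

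The sign-rank $\srank(\Theta)$ is the least rank of a tensor with the same signs as $\Theta$. The signal belongs to the sign representable family
\[
\Psgn(r)=\{\Theta\in[-1,1]^\tX:\ \srank(\Theta-\pi)\le r\text{ for all }\pi\in[-1,1]\}.
\]
Throughout, $r\ge1$, $t=dr/n\le1$ and $\Lambda=\log(e+8/t)$.

Our estimator has two steps. The first half of the sample gives a pilot tensor $\hat\tG$, of which we keep only the order of the entries. The second half is used for weighted classification at each level, with the classifiers restricted to thresholds of $\hat\tG$. These thresholds form a chain, so the second step carries no factor $dr$. It also allows a threshold to move. If few entries lie just above $\pi$, then $\sgn(\Theta-\pi)$ is well approximated by thresholding the pilot somewhat above $\pi$, however many entries lie just below.

\section{Statistical complexity of sign representable tensors}

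This section defines the two functionals, compares them with earlier bounds, and shows that they bound the risk from below.

\subsection{Value distribution and complexity functionals}

The \emph{value distribution} $\mu$ is the law of $\Theta(\omega)$ under $\omega\sim\Pi$. For a level $\pi\in[-1,1]$, define the two-sided and one-sided masses
\[
M_\pi(h)=\mu[\pi-h,\pi+h],\qquad \beta_\pi(h)=\min\big\{\mu[\pi-h,\pi),\ \mu[\pi,\pi+h]\big\},
\]
and put
\[
\varphi(s,M)=\frac t{s^2}\log\Big(e+\frac{s^2M}t\Big),\qquad \Phi_\pi(h)=\sum_{s>h}\varphi\big(s,M_\pi(s)\big).
\]
Informally, $\varphi(s,M)$ limits the mass of entries whose values can be changed by $s$, inside a band of mass $M$, without being located. Note that $\Phi_\pi(2)=0$.

\begin{defn}[Ordering and calibration complexities]
For $\tau>0$, let
\begin{align*}
\psi(\pi)&=\min_{h\in\D}\{\beta_\pi(h)+\Phi_\pi(h)\}, & \Psi(\mu)&=\int_{-1}^1\psi(\pi)\,d\pi,\\
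\gamma_\tau(\pi)&=\inf_{0<h\le2}\{M_\pi(h)+\tau/h^2\}, & \Gamma_\tau(\mu)&=\int_{-1}^1\gamma_\tau(\pi)\,d\pi.
\end{align*}
Define $\psi_0\le\psi$ and $\Psi_0\le\Psi$ in the same way, with $t/s^2$ in place of $\varphi(s,M)$.
\end{defn}

\begin{prop}[Upper bounds on the complexities]\label{prop:bounds}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $q_k$ be the minimum of $\int\dist(x,V)\,d\mu(x)$ over sets $V\subset[-1,1]$ of at most $k$ points. For every $k\ge1$ and $\tau\le1$,
\[
\Psi\lesssim q_k+\sqrt{kt},\qquad\Gamma_\tau\lesssim q_k+\sqrt{k\tau}.
\]
In particular, $\Psi+\Gamma_t\lesssim t^{1/3}$.
\item Let $\tN$ be a finite set. Suppose that $M_\pi(h)\le c(h^\alpha+t)$ for almost every $\pi$ and all $h<\dist(\pi,\tN)$. Then $\Psi+\Gamma_t\lesssim t^{\alpha/(\alpha+2)}+t^{1/2}$, with a constant depending on $c$, $\alpha$ and $|\tN|$.
\item If $\mu$ is supported on $k$ points with consecutive gaps $\Delta_1,\dots,\Delta_{k-1}$, then
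\[
\Psi\lesssim\sum_{j<k}\min\Big\{\Delta_j,\ \frac t{\Delta_j}\log\Big(e+\frac{\Delta_j^2}t\Big)\Big\}.
\]
\end{enumerate}
\end{prop}

Parts (a) and (b) recover~\eqref{eq:BM} and~\eqref{eq:old}, since the hypothesis of (b) is implied by the $\alpha$-global smoothness of \citet{LW21}. Part (c) goes beyond both. A gap contributes $t^{1/2}$ only when its length is of order $t^{1/2}$. Wider gaps and narrower gaps both contribute less.

\subsection{Lower bounds for a given value distribution}

In this subsection, $\Pi$ is uniform and $Y\in\{-1,1\}$ has conditional mean $\Theta(\omega)$. Let $\mathscr P(r,\mu)$ be the set of tensors in $\Psgn(r)$ with value distribution $\mu$. Its members are rearrangements of one another. Let $\mathscr L$ be the set of increasing bijections of $[-1,1]$ whose difference quotients lie in $[1/2,2]$, and put
\[
\mathscr P^+(r,\mu)=\{g(\Theta):\ \Theta\in\mathscr P(r,\mu),\ g\in\mathscr L\}\subset\Psgn(r).
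\]
For a family $\mathscr F$, write $\mathcal R(\mathscr F)=\inf_{\hat\Theta}\sup_{\Theta\in\mathscr F}\E\,\MAE(\hat\Theta,\Theta)$.

\begin{thm}[Local lower bounds]\label{thm:lower}
Let $r\ge4$ and $dr\le n\le N/2$. Let $\mu$ be the value distribution of any tensor with entries in $[-1/2,1/2]$. Then $\mathscr P(r,\mu)$ is nonempty, and the following hold with absolute constants.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Known values.) $\mathcal R(\mathscr P(r,\mu))\gtrsim\Psi_0(\mu)+\Psi(\mu)/\log\Lambda$.
\item (Known order.) $\mathcal R(\{g(\Theta):g\in\mathscr L\})\gtrsim\Gamma_{1/n}(\mu)$ for every $\Theta\in\mathscr P(r,\mu)$.
\end{enumerate}
\end{thm}

No regularity of $\mu$ is required. It may mix large atoms, nearly continuous parts and a few isolated entries.

\section{Nonparametric tensor completion via calibrated sign series}

We now define the estimator and show that it nearly attains the lower bounds.

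\subsection{Estimation error and sample complexity}\label{sec:error}

Let $\mathcal C_q=\{\{\tZ\ge0\}:\rank(\tZ)\le q\}$. Let $\tA_q$ consist of the sets $(C_1\setminus C_2)\cap(C_3\setminus C_4)$ with all $C_j\in\mathcal C_q$. Since $\tX$ is finite, a band of a tensor in $\Psgn(q)$ is a difference of two sets in $\mathcal C_q$. Hence $\tA_q$ contains the intersection of any two such bands.

Fix a sufficiently large constant $\kappa$, depending only on $K$. Call $\tG\in[-1,1]^\tX$ \emph{feasible} if
\begin{equation}\label{eq:test}
\big|P_n[(Y-\tG)\one_A]\big|\le\kappa\sqrt{\frac{dq}n\,P_n(A)\log\frac{eP_n(W)}{P_n(A)}}
\end{equation}
for all $q\ge1$, all bands $W$ of $\tG$, and all $A\in\tA_q$ with $A\subset W$ and $P_n(A)>0$. The pilot $\hat\tG$ is a feasible element of $\Psgn(\hat r)$, where $\hat r\ge1$ is as small as possible. If no tensor is feasible, set $\hat\tG=0$.

Let $\tT$ be the chain of sets $\{\hat\tG\ge c\}$, $c\in\mathbb R$. The final estimate is
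\begin{equation}\label{eq:est}
\hat\Theta=\frac12\int_{-1}^1\big(2\cdot\one_{\hat T_\pi}-1\big)\,d\pi,\qquad
\hat T_\pi=\argmax_{T\in\tT}\sum_{i=n+1}^{2n}(Y_i-\pi)\one_T(\omega_i),
\end{equation}
where ties go to the largest set. The maximization is equivalent to minimizing the weighted classification loss of \citet{LW21} over $\tT$. The procedure does not use $r$, $\Pi$ or $\mu$, and it has no resolution parameter.

The first result shows that the single chain $\tT$ approximates the whole sign series.

\begin{thm}[Sign tensor estimation]\label{thm:sign}
Assume~\eqref{eq:model} with $\Theta\in\Psgn(r)$. With probability at least $1-2e^{-d}$, simultaneously for all $\pi\in[-1,1]$,
\[
\min_{T\in\tT}P\big(T\,\triangle\,\{\Theta\ge\pi\}\big)\lesssim\psi(\pi).
\]
\end{thm}

The minimizing thresholds depend on $\Theta$. The next result bounds the cost of learning them.

\begin{prop}[Calibration]\label{prop:cal}
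Fix any pilot $\hat\tG$, and let $\delta=\int_{-1}^1\min_{T\in\tT}P(T\triangle\{\Theta\ge\pi\})\,d\pi$. For all $x\ge1$, the estimate~\eqref{eq:est} satisfies
\[
\big(\E\,\MAE(\hat\Theta,\Theta)^x\big)^{1/x}\lesssim\delta+\Gamma_{x/n}(\mu).
\]
\end{prop}

Together they give our main theorem.

\begin{thm}[Tensor estimation error]\label{thm:main}
Assume~\eqref{eq:model} with $\Theta\in\Psgn(r)$, $dr\le n$ and any $\Pi$. For every $x\ge1$, with probability at least $1-2e^{-d}-e^{-x}$,
\[
\MAE(\hat\Theta,\Theta)\lesssim\Psi(\mu)+\Gamma_{x/n}(\mu).
\]
If $n\le N$, then also $\E\,\MAE(\hat\Theta,\Theta)\lesssim\Psi(\mu)+\Gamma_{1/n}(\mu)$.
\end{thm}

Taking $x=d$ and applying Proposition~\ref{prop:bounds} gives the bounds~\eqref{eq:old} and~\eqref{eq:BM} with probability at least $1-3e^{-d}$. Comparison with Theorem~\ref{thm:lower} answers Q2.

\begin{cor}[Near instance optimality]\label{cor:opt}
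In the setting of Theorem~\ref{thm:lower},
\[
\Psi_0(\mu)+\frac{\Psi(\mu)}{\log\Lambda}+\Gamma_{1/n}(\mu)\lesssim\mathcal R(\mathscr P^+(r,\mu))\le\sup_{\Theta\in\mathscr P^+(r,\mu)}\E\,\MAE(\hat\Theta,\Theta)\lesssim\Psi(\mu)+\Gamma_{1/n}(\mu).
\]
\end{cor}

The following examples answer Q1. We assume $n\le N$ and give the remaining calculations in Section~\ref{sec:examples}.

\begin{example}[Block and quantized tensors]\label{ex:block}
Suppose $\Theta\in\Psgn(r)$ has a bounded number of values, with gaps bounded away from zero. This covers block models with separated means and monotone step functions of low-rank tensors. Proposition~\ref{prop:bounds}(a) and (c) give
\[
\E\,\MAE(\hat\Theta,\Theta)\lesssim t\Lambda+n^{-1/2}.
\]
Accuracy $\epsilon$ thus takes $O(dr\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-2})$ entries, compared with $O(dr\epsilon^{-2})$ from~\eqref{eq:old}. For fixed $r$, $K\ge3$ and $n\asymp d^K$, the error falls from $d^{-(K-1)/2}$ to $d^{-K/2}$. This is the rate for estimating a single scalar mean.
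\end{example}

\begin{example}[Many ordinal levels]\label{ex:ordinal}
Let $\mu$ have $k\ge2$ atoms, with masses in $[1/(2k),2/k]$ and consecutive gaps in $[\Delta,2\Delta]$, where $\Delta^2\ge kt$. In the setting of Theorem~\ref{thm:lower},
\[
\mathcal R(\mathscr P^+(r,\mu))\asymp\frac{kt}\Delta\log\Big(e+\frac{\Delta^2}{kt}\Big)+\sqrt{\frac kn},
\]
and $\hat\Theta$ attains this rate. Here no factor $\log\Lambda$ is lost. In particular, the logarithm in Example~\ref{ex:block} cannot be removed.
\end{example}

\begin{example}[Steep links]\label{ex:link}
Let $\Theta=\tanh(c\tZ)$, with $c\ge1$ and $\rank(\tZ)\le r-1$. Up to rescaling, this is the first motivating example of \citet{LW21}. Suppose $P(\tZ\in I)\lesssim|I|+1/n$ for all intervals $I$. Then
\[
\E\,\MAE(\hat\Theta,\Theta)\lesssim(t\Lambda/c^2)^{1/3}+t\Lambda+n^{-1/2}.
\]
The bound improves as the link becomes steeper, although the estimator does not know the link.
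\end{example}

\subsection{Computation}

Step~\eqref{eq:est} is an isotonic regression of $Y_i$ on $\hat\tG(\omega_i)$, clipped to $[-1,1]$, and can be fitted in $O(n\log n)$ time. Proposition~\ref{prop:cal} holds for any pilot, including the output of the alternating algorithm of \citet{LW21}. For our pilot, fixing the order of the entries fixes the bands and the sign-ranks, and it makes~\eqref{eq:test} a system of linear inequalities. The pilot can therefore be selected measurably by a finite search. Like the exact minimizers analyzed in~\eqref{eq:old}, it is not known to be computable in polynomial time. Our results are statistical.

\section{Additional results and proofs}

Section~\ref{sec:pfbounds} bounds the functionals. Sections~\ref{sec:pfupper} and~\ref{sec:pflower} prove the upper and lower bounds, and Section~\ref{sec:examples} treats the corollary and the examples.

We use the following elementary facts freely. The function $\varphi(s,M)$ decreases in $s$, while $s^2\varphi(s,M)$ is nondecreasing in $s$. It is increasing, concave and subadditive in $M$. Moreover,
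\begin{equation}\label{eq:phi}
\frac t{s^2}\le\varphi(s,M)\le\frac t{s^2}+\frac{\sqrt{tM}}s,\qquad\text{and}\qquad\varphi(s,M)\le\frac{\Lambda t}{s^2}\quad\text{for }s,M\le2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{sec:pfbounds}

Both $\psi$ and $\gamma_t$ are at most $2$. For $h\in\D$ with $h\le1$, both are at most $4\{M_\pi(h)+\Phi_\pi(h)\}$.

(a) We may assume $h_0=\sqrt{kt}\le1$. Let $V$ attain $q_k$, and put $\rho(\pi)=\dist(\pi,V)$. Let $h(\pi)$ be the largest element of $\D$ not exceeding $\max\{h_0,\rho(\pi)/2\}$. If $|x-\pi|\le\rho(\pi)/2$, then $|x-\pi|\le\rho(x)$. By Fubini's theorem, $\int M_\pi(h(\pi))\,d\pi\le2h_0+2q_k$.

A scale $s$ occurs in $\Phi_\pi(h(\pi))$ only if $s>h_0$ and $\rho(\pi)<2s$. The set of such $\pi$ has length at most $4ks$, and $\int M_\pi(s)\,d\pi\le2s$. Jensen's inequality gives
\[
\int\Phi_\pi(h(\pi))\,d\pi\le\sum_{s>h_0}4ks\,\varphi\Big(s,\frac1{2k}\Big)=\sum_{s>h_0}\frac{4h_0^2}s\log\Big(e+\frac{s^2}{2h_0^2}\Big)\lesssim h_0.
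\]
The same calculation with $\tau$ in place of $t$ bounds $\Gamma_\tau$. For the last claim, use $q_k\le1/k$ and $k=\lceil t^{-1/3}\rceil$.

(b) Put $\rho=\min\{1,\dist(\pi,\tN)\}$. Let $h$ be the largest element of $\D$ not exceeding $\min\{t^{1/(\alpha+2)},\rho/2\}$. Then $M_\pi(h)\lesssim t^{\alpha/(\alpha+2)}$. For $h<s<\rho$ we have $s^2M_\pi(s)/t\lesssim(s/h)^{\alpha+2}$, so these scales contribute $O(t/h^2)$ to $\Phi_\pi(h)$. The scales $s\ge\rho$ contribute $O(\varphi(\rho,1))$. Hence
\[
\psi(\pi)+\gamma_t(\pi)\lesssim t^{\alpha/(\alpha+2)}+\min\{1,\varphi(\rho,1)\}.
\]
The claim follows because $\int_0^\infty\min\{1,\varphi(u,1)\}\,du\asymp\sqrt t$ and $\varphi(1,1)\lesssim\sqrt t$.

(c) Outside the convex hull of the support, the choice $h=2$ gives $\psi=0$. For $\pi$ in the $j$th gap, take $h\in\D\cap(\Delta_j/8,\Delta_j/4]$. Then $\beta_\pi(h)=0$ and $\Phi_\pi(h)\lesssim\varphi(\Delta_j,1)$. Also $\psi\le1$. Integrating over the gap completes the proof. \qed

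\subsection{Proofs of the upper bounds}\label{sec:pfupper}

\subsubsection{Proof of Theorem~\ref{thm:sign}}

We use four standard results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A list of $m\ge p$ real polynomials of degree at most $K$ in $p$ variables has at most $(8eKm/p)^p$ sign patterns in $\{-,0,+\}^m$ \citep{Warren68,GJ95}. A set in $\tA_q$ is described by at most $4Kdq$ factor entries, with four polynomials per index. Hence $\tA_q$ has VC dimension at most $Cdq$.
\item Consider a family of subsets of a $w$-set with VC dimension $v$. For $0<\epsilon^2\le w$, it can be covered by $e(v+1)(2ew/\epsilon^2)^v$ balls of radius $\epsilon$ in the metric $|A\triangle A'|^{1/2}$ \citep{Haussler95}.
\item Consider a process with sub-Gaussian increments on a metric space with diameter $D$ and covering numbers $\mathsf N(\epsilon)$. With probability at least $1-2e^{-u}$, its oscillation is at most $C\int_0^D\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon+CD\sqrt u$ \citep[Theorem 8.1.6]{Vershynin18}.
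\item For a class with growth function $S$, with probability at least $1-\zeta$, all its members satisfy $P(A)-P_n(A)\le2\sqrt{P(A)\log(4S(2n)/\zeta)/n}$ \citep[Theorem 5.1]{BBL05}.
\end{enumerate}

\begin{lem}[A good event]\label{lem:event}
With probability at least $1-2e^{-d}$, the tensor $\Theta$ is feasible, and
\begin{equation}\label{eq:transfer}
P(A)\le2P_n(A)+Ct\Lambda\ \text{ for all }A\in\tA_r,\qquad P_n(W)\le2P(W)+Ct\ \text{ for all bands $W$ of }\Theta.
\end{equation}
\end{lem}

\begin{proof}
The tensor $\Theta$ has at most $N^2\le e^{2Kd}$ nonempty bands. Condition on $\omega_1,\dots,\omega_n$. Fix $q$, a band $W$ containing $w\ge1$ sample points, and a power of two $1\le m\le w$. Consider the sets $\{i\le n:\omega_i\in A\}$ with $A\in\tA_q$ and $A\subset W$ that have fewer than $2m$ elements. This family contains the empty set and has diameter at most $\min\{2\sqrt m,\sqrt w\}$.

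Apply (F1)--(F3) to the noise sums, with $u=C_1dq\log(ew/m)$. With probability at least $1-2(ew/m)^{-C_1dq}$, all these sets satisfy
\[
\Big|\sum_{i\le n}\varepsilon_i\one_A(\omega_i)\Big|\le\kappa\sqrt{dq\,m\log(ew/m)},
\]
where $\kappa$ depends only on $C_1$ and $K$. Since $a\log(ew/a)$ increases on $(0,w]$, this gives~\eqref{eq:test} whenever $m\le nP_n(A)<2m$. For large $C_1$, the failure probabilities sum to at most $e^{-d}$ over all $m$, $W$ and $q$.

The first bound in~\eqref{eq:transfer} follows from (F4), since Sauer's lemma gives $\log S(2n)\lesssim dr\Lambda$. The second follows from Bernstein's inequality and a union bound over the bands. For large $C$, each fails with probability at most $e^{-d}/2$.
\end{proof}

On this event $\hat r\le r$, so $\Theta$ and $\hat\tG$ are both feasible members of $\Psgn(r)$. The next lemma shows that they rarely fall on opposite sides of an interval.

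\begin{lem}[Mass of crossing errors]\label{lem:cross}
Suppose the event of Lemma~\ref{lem:event} holds. Let $\pi\in[-1,1]$, let $h\in\D$ with $h\le1$, and let $a,b\in[\pi-h,\pi+h]$ with $b-a=h/2$. Then
\[
P(\Theta\ge b,\ \hat\tG\le a)+P(\hat\tG\ge b,\ \Theta\le a)\lesssim\Phi_\pi(h).
\]
\end{lem}

\begin{proof}
Write $\Phi=\Phi_\pi(h)$. Note that $\Phi\ge t/s^2$ for every scale $s>h$, and that $\Phi\ge\varphi(2,1)\gtrsim t\Lambda$.

\emph{Step 1: one rectangle.} Let $A=\{\Theta\in I,\hat\tG\in J\}$, where $I$ and $J$ are intervals at distance at least $s/4$. Suppose $A$ lies in a band of $\Theta$ and in a band of $\hat\tG$, with $P_n$-masses $M_1$ and $M_2$. We claim that
\begin{equation}\label{eq:rect}
P_n(A)\lesssim\varphi(s,M_1)+\varphi(s,M_2).
\end{equation}
Put $p=P_n(A)$ and $M=\max(M_1,M_2)$. We may assume $p>t/s^2$. The set $A$ belongs to $\tA_r$, and $\Theta-\hat\tG$ has constant sign on it. Applying~\eqref{eq:test} to both tensors gives $sp/4\le2\kappa\sqrt{tp\log(eM/p)}$. Hence $p\lesssim(t/s^2)\log(es^2M/t)$, which proves~\eqref{eq:rect}.

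\emph{Step 2: the bands of the pilot.} Put $F(s)=P_n(|\Theta-\pi|\le s)$ and $G(s)=P_n(|\hat\tG-\pi|\le s)$. By~\eqref{eq:transfer}, $\sum_{s>h}\varphi(s,F(s))\lesssim\Phi$. We show that the same holds for $G$.

Let $s\in\D$ with $h<s\le1$. The set $\{|\hat\tG-\pi|\le s,\ |\Theta-\pi|>2s\}$ is the union of the rectangles
\[
\{|\hat\tG-\pi|\le s,\ \ s'/2<\pm(\Theta-\pi)\le s'\},\qquad s'\in\D,\ s'\ge4s.
\]
Each satisfies the hypothesis of Step 1 at scale $s'$. By~\eqref{eq:rect} and~\eqref{eq:phi},
\[
G(s)\le F(2s)+C\sum_{s'\ge4s}\big[\varphi(s',F(s'))+\varphi(s',G(s))\big]\le F(2s)+C\Phi+\frac{C\sqrt{tG(s)}}s.
\]
The last term is at most $G(s)/2+Ct/s^2$, so $G(s)\le2F(2s)+C\Phi$. Subadditivity and~\eqref{eq:phi} now give
\[
\varphi(s,G(s))\le4\varphi(2s,F(2s))+\frac t{s^2}+\frac{C\sqrt{t\Phi}}s.
\]
Sum over $s$, using $G(2)=F(2)=1$ and $t/h^2\le4\Phi$. This yields $\sum_{s>h}\varphi(s,G(s))\lesssim\Phi$.

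\emph{Step 3: summing rectangles.} Let $(U,V)$ be $(\Theta,\hat\tG)$ or $(\hat\tG,\Theta)$. Put $E=\{U\ge b,V\le a\}$ and $R=\max(|U-\pi|,|V-\pi|)\le2$. The set $E\cap\{R\le2h\}$ is a rectangle as in Step 1, with $s=2h$. For $s\ge4h$, every point of $E\cap\{s/2<R\le s\}$ has $U>\pi+s/2$ or $V<\pi-s/2$. This set is therefore covered by two rectangles inside $\{R\le s\}$, each with intervals at distance at least $s/2-h\ge s/4$. Thus
\[
P_n(E)\lesssim\sum_{s>h}\big[\varphi(s,F(s))+\varphi(s,G(s))\big]\lesssim\Phi.
\]
Finally $E\in\tA_r$, so~\eqref{eq:transfer} gives $P(E)\lesssim\Phi+t\Lambda\lesssim\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $h$ attain $\psi(\pi)$. If $h=2$, then $\psi(\pi)=\min\{P(\Theta<\pi),P(\Theta\ge\pi)\}$, and one of the sets $\emptyset,\tX\in\tT$ has this error.

Now let $h\le1$. If $\beta_\pi(h)=\mu[\pi,\pi+h]$, take $T=\{\hat\tG\ge\pi+h/2\}$. The symmetric difference lies in
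\[
\{\pi\le\Theta\le\pi+h\}\cup\{\Theta\ge\pi+h,\ \hat\tG\le\pi+h/2\}\cup\{\hat\tG\ge\pi+h/2,\ \Theta\le\pi\}.
\]
Otherwise take $T=\{\hat\tG\ge\pi-h/2\}$. The symmetric difference then lies in
\[
\{\pi-h\le\Theta<\pi\}\cup\{\Theta\ge\pi,\ \hat\tG\le\pi-h/2\}\cup\{\hat\tG\ge\pi-h/2,\ \Theta\le\pi-h\}.
\]
In both cases, Lemma~\ref{lem:cross} bounds its mass by $\beta_\pi(h)+C\Phi_\pi(h)$.
\end{proof}

\subsubsection{Proofs of Proposition~\ref{prop:cal} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
\emph{Step 1: the population projection.} Choose $T_\pi\in\tT$ attaining the minimum in the definition of $\delta$, piecewise constant in $\pi$. Then $\tilde\Theta=-1+\int_{-1}^1\one_{T_\pi}d\pi$ is a nondecreasing function of $\hat\tG$, and $P|\tilde\Theta-\Theta|\le\delta$.

Let $\mathsf p$ be the $L_2(\Pi)$ projection onto the cone of nondecreasing functions of $\hat\tG$. Put $\bar\Theta=\mathsf p\Theta$, extended monotonically off the support of $\Pi$ with values in $[-1,1]$. We use the basic properties of isotonic regression \citep[Chapter 1]{RWD88}. The map $\mathsf p$ preserves order and means. Moreover, $P[(\Theta-\bar\Theta)\one_T]\le0$ for all $T\in\tT$, with equality for the sets $\bar T_\pi=\{\bar\Theta\ge\pi\}$.

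As in \citet{CT80}, the first two properties give
\[
P(\mathsf pU-\mathsf pV)_+\le P\big(\mathsf p\max(U,V)-\mathsf pV\big)=P(U-V)_+,
\]
so $\mathsf p$ is an $L_1$ contraction. Since it fixes $\tilde\Theta$, we get $P|\bar\Theta-\Theta|\le2\delta$. Put $\bar M_\pi(h)=P(|\bar\Theta-\pi|\le h)$. The third property gives, for $T\in\tT$ and $h>0$,
\begin{equation}\label{eq:drift}
P\big[(Y-\pi)(\one_{\bar T_\pi}-\one_T)\big]\ge P\big[|\bar\Theta-\pi|\one_{T\triangle\bar T_\pi}\big]\ge h\big\{P(T\triangle\bar T_\pi)-\bar M_\pi(h)\big\}.
\end{equation}

\emph{Step 2: one level.} Fix $\pi$, $0<h\le1$, and $m>0$ with $m\ge2\bar M_\pi(h)$. Put $\xi=Y-\pi$. The sets $A=T\triangle\bar T_\pi$ with $T\in\tT$ and $P(A)\le2m$ form two nested families. For either family, let
\[
Z=\max_A\Big|\sum_{i>n}\big\{\xi_i\one_A(\omega_i)-P[\xi\one_A]\big\}\Big|.
\]
Let $A^*$ be its largest member, and let $\sigma_i$ be independent random signs. For $0<\lambda\le1$ we have $\E[\cosh(\lambda\xi)\mid\omega]\le e^{5\lambda^2/2}\le1+C\lambda^2$. Symmetrization and L\'evy's maximal inequality therefore give
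\[
\E e^{\lambda Z/2}\le4\,\E\exp\Big(\lambda\sum_{i>n}\sigma_i\xi_i\one_{A^*}(\omega_i)\Big)\le4e^{C\lambda^2nm}.
\]
Taking $\lambda$ to be a small multiple of $h$ yields $\Pr(Z\ge nhm/2)\le4e^{-cnh^2m}$ for an absolute $c>0$.

Put $\hat m_\pi=P(\hat T_\pi\triangle\bar T_\pi)$. If $m<\hat m_\pi\le2m$, then~\eqref{eq:drift} and the optimality of $\hat T_\pi$ force $Z\ge nhm/2$ for one of the two families. Summing over $m,2m,4m,\dots$ gives $\Pr(\hat m_\pi>m)\le Ce^{-cnh^2m}$. (For $nh^2m\le1$ this bound is trivial.) Consequently,
\begin{equation}\label{eq:moment}
(\E\,\hat m_\pi^x)^{1/x}\lesssim\bar M_\pi(h)+\frac x{nh^2}.
\end{equation}

\emph{Step 3: integration.} For $h\le2$,
\[
\bar M_\pi(h/2)\le M_\pi(h)+P\big(|\bar\Theta-\pi|\le|\bar\Theta-\Theta|\big).
\]
The last term does not depend on $h$, and its integral over $\pi$ is at most $2P|\bar\Theta-\Theta|\le4\delta$. Also, $P|\hat\Theta-\Theta|\le2\delta+\int_{-1}^1\hat m_\pi\,d\pi$. Apply Minkowski's inequality, and optimize~\eqref{eq:moment} over $h$ at each level.
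\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Theorem~\ref{thm:sign}, $\delta\lesssim\Psi(\mu)$. Condition on the first half of the sample, and apply Proposition~\ref{prop:cal} and Markov's inequality for the $x$th moment. For the expectation, take $x=1$. The exceptional event contributes at most $4e^{-d}\lesssim d^{-K}\le1/n\le2\Gamma_{1/n}(\mu)$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:pflower}

For $\{-1,1\}$-valued variables with means $a,b\in[-3/4,3/4]$, the Kullback--Leibler divergence is at most $(a-b)^2/(1-b^2)\le3(a-b)^2$. For two such signals, the laws of the whole sample therefore satisfy
\begin{equation}\label{eq:KL}
\textup{KL}\le6n\,P(\Theta-\Theta')^2.
\end{equation}
We use two standard bounds \citep[Chapter 2]{Tsybakov09}. Two hypotheses at distance $\epsilon$ have average risk at least $\epsilon e^{-\textup{KL}}/4$. If $J$ hypotheses are at pairwise distance at least $\epsilon$, and each has divergence at most $D$ from a common law, then the average risk is at least $\frac\epsilon2\{1-(D+\log2)/\log J\}$.

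\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}

We arrange the values in about $dr$ sorted segments, and then permute them inside disjoint windows of each segment.

\emph{Segments.} Assume $d_1=d$. Put $B=d\lfloor r/4\rfloor$ and $\eta=B/N$, so that $B\ge dr/8$ and $\eta\le t/8$. Sort the $N$ values. For $b\in[B]$, let segment $b$ be the sorted list of those values whose position is congruent to $b$ modulo $B$. The segments with $b\equiv i\pmod d$ contain exactly $N/d$ values in total. Write them one after another into the $i$th mode-1 slice, in lexicographic order.

Let $\nu_b$ be the measure that gives mass $\eta$ to each element of segment $b$. For every interval $I$,
\begin{equation}\label{eq:deal}
\eta\lfloor\mu(I)/\eta\rfloor\le\nu_b(I)\le\eta\lceil\mu(I)/\eta\rceil.
\end{equation}
In particular, $\nu_b$ has total mass at most $9/8$. We define $\Psi(\nu_b)$ and $\Psi_0(\nu_b)$ by the same formulas as before.

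\emph{Windows.} A window $W$ is a set of consecutive positions in a segment. If its values are $v_1\le\dots\le v_w$, with range $\Delta=v_w-v_1$, its \emph{gain} is
\[
V(W)=\sum_{u=1}^{w-1}(v_{u+1}-v_u)\min\{\eta u,\ \eta(w-u),\ \varphi(\Delta,\eta w)\}.
\]
The gain is zero when $\Delta=0$. Let $V_b^*$ be the largest total gain of a family of disjoint windows in segment $b$.

\begin{lem}[Risk from disjoint windows]\label{lem:windows}
The family $\mathscr P(r,\mu)$ is nonempty, and $\mathcal R(\mathscr P(r,\mu))\gtrsim B^{-1}\sum_bV_b^*$.
\end{lem}

\begin{proof}
\emph{Step 1: membership.} Fix disjoint windows in each segment, and rearrange each window into at most two nondecreasing runs. For a given level $\pi$, at most one window in a segment contains both values below $\pi$ and values at least $\pi$. The signs along the segment thus form at most four constant runs. So each slice has at most $r-1$ sign changes.

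We adapt the polynomial construction of \citet{AFR85}. Let $z(i_2,\dots,i_K)=2^j$, where $j$ is the lexicographic position. Since $j$ is an affine function of the indices, every entrywise power of $z$ has rank one. For slice $i$, choose a polynomial $\sum_{a=0}^{r-1}c_a(i)z^a$ that takes the required signs strictly. Then $\sum_ac_a\otimes z^a$ has rank at most $r$ and the required sign pattern. All the rearranged tensors therefore lie in $\mathscr P(r,\mu)$.

\emph{Step 2: reduction to one window.} Give the windows independent priors. The MAE is at least $B^{-1}$ times the sum of the window losses $\eta\sum_{j\in W}|\hat\Theta(j)-\Theta(j)|$. It suffices to find, for each $W$, a prior with Bayes loss $\gtrsim V(W)$ when all other windows are known.

Assume $\Delta>0$, and recall that $\Delta\le1$. For an integer $1\le m\le w/2$, put
\[
T_m=\eta\sum_{i\le m}(v_{w+1-i}-v_i)=\eta\sum_u(v_{u+1}-v_u)\min(u,w-u,m).
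\]
For $0\le j<J:=\lfloor w/(2m)\rfloor$, let $v^{(j)}$ be obtained by moving the top $m$ values to positions $jm+1,\dots,jm+m$ and keeping the others in order. It has at most two nondecreasing runs. The vector $v^{(j)}-v$ sums to zero and has at most $m$ positive coordinates, so $\|v^{(j)}-v\|_2^2\le2m\Delta^2$. By~\eqref{eq:KL} and $n/B\le8/t$, the divergence of $v^{(j)}$ from $v$ is at most $96\eta m\Delta^2/t$.

Put $y=\Delta^2\eta w/t$ and $\varphi=\varphi(\Delta,\eta w)=(t/\Delta^2)\log(e+y)$. Let $y_0$ be a large absolute constant.

\emph{Case $y\le y_0$.} Take $m=\min\{\lfloor w/2\rfloor,\lfloor t/(\eta\Delta^2)\rfloor\}\ge1$. Then $T_m\gtrsim V(W)$. The arrangements $v$ and $v^{(0)}$ are at distance at least $T_m$, and their divergence is at most $96$. The two-point bound applies.

\emph{Case $y>y_0$.} Take $m=\lfloor\varphi/(1000\eta)\rfloor$. We have $\varphi/\eta\ge8\log y_0$ and $\eta w/\varphi=y/\log(e+y)$. For large $y_0$, it follows that $1\le m\le w/2$, $T_m\gtrsim V(W)$ and $J\ge\sqrt{e+y}\ge16$. Each divergence is at most $0.096\log(e+y)\le\frac15\log J$.

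Let $v_*$ be a median of the window. One of the sums $\eta\sum_{i\le m}(v_{w+1-i}-v_*)$ and $\eta\sum_{i\le m}(v_*-v_i)$ is at least $T_m/2$. Suppose it is the first. For $j<j'$, the positions $jm+1,\dots,jm+m$ hold the top values in $v^{(j)}$, and they hold values at most $v_*$ in $v^{(j')}$. The $J$ arrangements are thus at pairwise distance at least $T_m/2$, and the bound for $J$ hypotheses applies. If it is the second sum, use the mirror construction, which moves the bottom $m$ values into the upper half.
\end{proof}

\begin{lem}[Selection of windows]\label{lem:select}
For every $b$, we have $\Psi_0(\nu_b)\lesssim V_b^*$ and $\Psi(\nu_b)\lesssim V_b^*\log\Lambda$.
\end{lem}

\begin{proof}
Drop the index $b$. All masses and functionals in this proof refer to $\nu$. Let the segment be $v_1\le\dots\le v_L$.

\emph{The bound on $\Psi_0$.} For $1\le u<L$, let $k(u)$ be the largest integer $k\le\min(u,L-u)$ with
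\[
\eta k\,(v_{u+k}-v_{u-k+1})^2\le t.
\]
Then $k(u)\ge1$. If $k\ge2$ is admissible at $u$, then $k-1$ is admissible at $u\pm1$. Hence $k(\cdot)$ is $1$-Lipschitz.

Let $\pi\in(v_u,v_{u+1}]$ and $k=k(u)$. If $k=\min(u,L-u)$, the choice $h=2$ gives $\psi_0(\pi)\le\eta k$. Otherwise, one of $v_{u+k+1}$ and $v_{u-k}$ is farther from $\pi$ than $h_0=\frac12\sqrt{t/(\eta(k+1))}$. Then $h_0<1$ and $\beta_\pi(h_0)\le\eta k$, and the choice $h\in\D\cap(h_0/2,h_0]$ gives $\psi_0(\pi)\lesssim\eta k$. Since $\psi_0$ vanishes outside $(v_1,v_L]$,
\begin{equation}\label{eq:psi0}
\Psi_0(\nu)\lesssim\eta\sum_u(v_{u+1}-v_u)k(u).
\end{equation}

Put $\ell(u)=\lceil k(u)/4\rceil$ and $W_u=\{u-\ell(u)+1,\dots,u+\ell(u)\}$. The range $\Delta$ of $W_u$ satisfies $\eta k(u)\Delta^2\le t$, so
\[
V(W_u)=\eta\sum_{u'}(v_{u'+1}-v_{u'})\big(\ell(u)-|u-u'|\big)_+.
\]
Suppose two of these windows meet, with half-lengths $\ell\le\ell'$. The Lipschitz property gives $4\ell'-3-4\ell\le\ell+\ell'-1$, so $\ell'\le3\ell$. If the shortest window through a position has half-length $\ell$, then at most $6\ell$ windows pass through it. The weights $1/(6\ell(u))$ therefore sum to at most one over the windows through any position. Incidence matrices of intervals are totally unimodular, so this fractional packing has value at most that of the best disjoint family:
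\[
V^*\ge\sum_u\frac{V(W_u)}{6\ell(u)}.
\]
For each $u'$, at least $k(u')/16$ indices $u$ satisfy $|u-u'|\le k(u')/16$, and each of them has $|u-u'|\le\ell(u)/2$. The coefficient of $v_{u'+1}-v_{u'}$ in the last sum is thus at least $\eta k(u')/192$. With~\eqref{eq:psi0}, this proves $\Psi_0(\nu)\lesssim V^*$.

\emph{The bound on $\Psi$.} For a dyadic interval $I=[js,(j+1)s)$ of length $s\in\D$, put $I^*=[(j-1)s,(j+2)s]$ and
\[
f_I(x)=\min\big\{\nu(I^*\cap(-\infty,x)),\ \nu(I^*\cap[x,\infty)),\ \varphi(s,\nu(I^*))\big\},\qquad w_I=\int f_I(x)\,dx.
\]
Let $W_I$ be the window of positions with values in $I^*$. Its range is at most $3s$, so $w_I\le9V(W_I)$. Also $w_I\le3\Lambda t/s$ and $w_I\le3s$. Call $I$ \emph{heavy} if $w_I\ge t/(2s)$. There are finitely many heavy intervals. We claim that
\begin{equation}\label{eq:heavy}
\psi(\pi)\lesssim\psi_0(\pi)\log\Lambda+\sum_{I\text{ heavy}}f_I(\pi).
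\end{equation}

Let $a=\psi_0(\pi)$ be attained at $h$. If $h=2$, then $\psi(\pi)=a$. Otherwise $\beta_\pi(h)\le a$ and $t/(4h^2)\le a$. Write $\varphi_s=\varphi(s,M_\pi(s))$ and
\[
S=\{s\in\D:\beta_\pi(s)\ge2a\},\qquad\Sigma=2a+\sum_{s\in S}\min\{\beta_\pi(s),\varphi_s\}.
\]
Every $s\in S$ exceeds $h$. Let $h'$ be the largest scale with $\beta_\pi(h')\le\Sigma$. Every $s>h'$ lies in $S$, and its summand must equal $\varphi_s$ because $\beta_\pi(s)>\Sigma$. Hence $\psi(\pi)\le\beta_\pi(h')+\Phi_\pi(h')\le2\Sigma$.

The scales $s\in S$ with $\varphi_s<a$ contribute at most $\sum_{s>h}a\min\{1,4\Lambda h^2/s^2\}\lesssim a\log\Lambda$ to $\Sigma$. Now let $s\in S$ have $\varphi_s\ge a$, and let $I$ be the dyadic interval of length $s$ containing $\pi$. The summand for $s$ is at most $f_I(\pi)$. Both sides of $\pi$ have mass at least $2a$ within distance $s$, while one side has mass at most $a$ within distance $h$. So $f_I\ge a$ on the open interval of length $h$ adjacent to $\pi$ on that side. This gives $w_I\ge ah\ge t/(4h)\ge t/(2s)$, so $I$ is heavy. We have proved~\eqref{eq:heavy}.

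Group the heavy intervals by the value of $\lfloor\log_2(w_I|I|/t)\rfloor$. There are $O(\log\Lambda)$ groups. Within a group, repeatedly select a shortest remaining interval $I$ and remove every $I'$ for which $I'^*$ meets $I^*$. At each length $s'\ge|I|$, at most seven intervals are removed, and each has $w_{I'}\le2w_I|I|/s'$. The removed weight is thus at most $28w_I$. The selected windows are disjoint, so each group has total weight $O(V^*)$. Integrating~\eqref{eq:heavy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By Lemmas~\ref{lem:windows} and~\ref{lem:select}, it remains to show that $B^{-1}\sum_b\psi^{\nu_b}(\pi)\gtrsim\psi^\mu(\pi)$, and likewise for $\psi_0$. Superscripts indicate the measure. The two arguments are identical.

Write $\psi=\min\{\beta_\pi(2),\psi_1\}$, where $\psi_1$ is the minimum over $h\le1$. We always have $\psi_1\ge t/4\ge2\eta$. By~\eqref{eq:deal}, passing from $\mu$ to $\nu_b$ changes each $\beta_\pi(h)$ by at most $\eta$, and the argument of each logarithm by at most $1/2$. Hence $\psi_1^\mu\le3\psi_1^{\nu_b}$.

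If $\beta^\mu_\pi(2)\ge\eta$, then~\eqref{eq:deal} also gives $\beta^{\nu_b}_\pi(2)\ge\beta^\mu_\pi(2)/2$ for every $b$, and we are done. Otherwise, the lighter side of $\pi$ contains $N\beta_\pi^\mu(2)<B$ values, and they go to distinct segments. Each of these segments has $\psi^{\nu_b}(\pi)=\eta$. The average over $b$ is then at least $\beta_\pi^\mu(2)\ge\psi^\mu(\pi)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}

For $x\in[-1,1]$, let $h(x)=\sup\{h>0:nh^2M_x(h)\le1\}$. This function is $1$-Lipschitz and takes values in $[n^{-1/2},3/2]$. Letting $h$ tend to $h(x)$ from below and from above gives
\[
\gamma_{1/n}(x)\le\frac2{nh(x)^2},\qquad M_x(h(x))\ge\frac1{nh(x)^2}.
\]
Start with $R_1=[-1,1]$. Let $x_j$ minimize $h$ on the compact set $R_j$, put $h_j=h(x_j)$, and let
\[
R_{j+1}=\{x\in R_j:|x-x_j|\ge10h(x)\}.
\]
For $i<j$ we have $|x_i-x_j|\ge10h_j\ge10h_i$, so the process ends with an empty set. On $R_j\setminus R_{j+1}$ we have $h(x)\ge\max\{h_j,|x-x_j|/10\}$. Integration gives $\Gamma_{1/n}(\mu)\lesssim\sum_j1/(nh_j)$.

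Every $y\in[-1,1]$ with $|y-x_j|\le2h_j$ has $h(y)\ge0.8h_j$. Indeed, either $y\in R_j$, or $y$ was removed at a step $i<j$ and $h(y)>|y-x_i|/10\ge0.8h_j$. Covering by five intervals of radius $h_j/2$ gives $M_{x_j}(2h_j)\le20/(nh_j^2)$.

Define
\[
b_j(x)=\tfrac12\min\{h_j,\ (2h_j-|x-x_j|)_+,\ 1-|x|\}.
\]
These functions have disjoint supports, are $\frac12$-Lipschitz, and vanish at $\pm1$. Thus $g_\sigma(x)=x+\sum_j\sigma_jb_j(x)$ belongs to $\mathscr L$ for every binary vector $\sigma$, and it maps $[-1/2,1/2]$ into $[-3/4,3/4]$. By~\eqref{eq:KL}, changing $\sigma_j$ has divergence at most $6n\int b_j^2\,d\mu\le30$. On the support of $\mu$ we have $b_j\ge h_j/6$ within distance $h_j$ of $x_j$, so $\int b_j\,d\mu\ge1/(6nh_j)$.

Different coordinates of $\sigma$ affect disjoint sets of entries. Take $\sigma$ uniform, and apply the two-point bound to each coordinate conditionally on the others. The risk is $\gtrsim\sum_j1/(nh_j)\gtrsim\Gamma_{1/n}(\mu)$. \qed

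\subsection{Proofs for Corollary~\ref{cor:opt} and the examples}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The lower bound is Theorem~\ref{thm:lower}. Let $\nu$ be the image of $\mu$ under $g\in\mathscr L$. Then
\[
\beta^\nu_{g(\pi)}(h/2)\le\beta^\mu_\pi(h),\qquad M^\nu_{g(\pi)}(h/2)\le M^\mu_\pi(h),\qquad\beta^\nu_{g(\pi)}(2)=\beta^\mu_\pi(2).
\]
For $h\in\D$ with $h\le1$, it follows that $\Phi^\nu_{g(\pi)}(h/2)\le4\Phi^\mu_\pi(h)+\varphi(2,1)\le5\Phi^\mu_\pi(h)$. A change of variables gives $\Psi(\nu)\le10\Psi(\mu)$ and $\Gamma_\tau(\nu)\le8\Gamma_\tau(\mu)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Details of Example~\ref{ex:ordinal}]
For $s\gtrsim\Delta$ we have $M_\pi(s)\lesssim s/(k\Delta)$. The choice of $h$ in Proposition~\ref{prop:bounds}(c) then gives $\Psi\lesssim k\Delta\,\varphi(\Delta,1/k)$. Part (a) gives $\Gamma_{1/n}\lesssim\sqrt{k/n}$. With Corollary~\ref{cor:opt}, this proves the upper bound.

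For the lower bound, note that $\eta\le t/8\le1/(8k)$. By~\eqref{eq:deal}, each atom has $\nu_b$-mass at least $3/(8k)$. Pairing adjacent atoms gives $\lfloor k/2\rfloor$ disjoint windows in each segment. Since $\varphi(\Delta,1/k)\le2/k$, each has gain $\gtrsim\Delta\,\varphi(\Delta,1/k)$. Lemma~\ref{lem:windows} gives the first term. Next, the open intervals of radius $\frac12\sqrt{k/n}$ around the atoms are disjoint and lie in $[-1,1]$, and $\gamma_{1/n}\ge1/(2k)$ on them. Hence $\Gamma_{1/n}\gtrsim\sqrt{k/n}$, and Theorem~\ref{thm:lower}(b) gives the second term.
\end{proof}

\begin{proof}[Details of Example~\ref{ex:link}]
Put $\rho=1-|\pi|$. The inverse link has derivative $1/\{c(1-x^2)\}$. Using the side of $\pi$ that faces the origin, we get $\beta_\pi(h)\lesssim h/(c\rho)+1/n$ for $h\le1/2$. Also $\Phi_\pi(h)\le t\Lambda/h^2$. Take the largest $h\in\D$ not exceeding $\min\{1/2,(c\rho t\Lambda)^{1/3}\}$. Then
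\[
\psi(\pi)\lesssim(t\Lambda)^{1/3}(c\rho)^{-2/3}+t\Lambda.
\]
Similarly, $M_\pi(h)\lesssim h/(c\rho)+1/n$ for $h\le\rho/2$. Taking $h=\min\{\rho/2,(c\rho/n)^{1/3}\}$ gives
\[
\gamma_{1/n}(\pi)\lesssim n^{-1/3}(c\rho)^{-2/3}+\min\{1,(n\rho^2)^{-1}\}.
\]
Integrate both bounds over $\pi$.
\end{proof}

\section{Conclusion}

The error of completing a sign representable tensor splits into an ordering cost and a calibration cost. Only the first involves the dimension, and it is small at any level that has few entries on one of its sides. This gives rates below $t^{1/2}$, attained by one estimator that is nearly optimal for each value distribution. Two questions remain open. We do not know whether the factor $\log\Lambda$ in Corollary~\ref{cor:opt} can be removed for all $\mu$. We also do not know at which sample sizes these rates can be reached in polynomial time.

\end{document}
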